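# Generalized Group Testing with Near-Linear Decoding Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized group testing, $d$ of $n$ items are defective, and a pool containing $x$ defectives tests positive with probability $f(x)$, for an arbitrary monotone function $f$. Cheng, Jaggi and Zhou gave a non-adaptive scheme for this model whose decoder takes $O(nT)$ time on $T$ tests. We remove the factor $n$ for every monotone $f$, while using an order-optimal number of tests.

Our first scheme recovers the defective set with probability $1-\varepsilon$ from $T=O(d\log(n/\varepsilon)/\kappa(f))$ tests, where $\kappa(f)$ is computed from $O(\sqrt d)$ values of $f$. Its worst-case decoding time is $O(T)+d\operatorname{polylog}(n/\varepsilon)$. This holds even when informative pools must contain half of the population.

A converse shows that this number of tests is optimal up to a constant factor when $d\le n^\theta$ and $\theta<1$ is fixed.

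Our second scheme approaches the optimal leading constant. If $d\to\infty$ and $d=n^{o(1)}$, it achieves exact recovery with $1+\delta$ times the minimum number of tests, for any fixed $\delta>0$, and decodes in time $O_\delta(dT\operatorname{polylog}n)$.

## I. Introduction

Group testing [2], [3] seeks a few defective items in a large population by testing pools of items. A classical test returns the OR of the items in its pool. Cheng, Jaggi and Zhou [1] proposed a model that also covers noise, dilution and thresholds: the probability of a positive outcome is any monotone function $f$ of the number of defectives in the pool. Their main theorem gives $T=O(H(f)\,d\log(n/\varepsilon))$ tests, where $H(f)$ is a sensitivity parameter recalled in (3). Choosing the design parameter takes $O(d^7\log^2d)$ time, and decoding takes $O(nT)$ time. Their converse matches for noisy test functions and several others, and leaves a factor $d^{1+o(1)}$ in general.

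Much faster decoders are known for OR tests. Without noise, Cheraghchi and Nakos [4] and Price and Scarlett [5] obtained $O(d\log n)$ tests and time. With noise and $O(d\log n)$ tests, Price, Scarlett and Tan [6] obtained time $(d\log n)^{1+\delta}$. Guruswami and Wang [7] obtained time $d\operatorname{polylog}n$ when $\log d\le(\log n)^{1-\Omega(1)}$.

For threshold tests [8], the known fast decoders use more tests. The scheme of Reisizadeh et al. [9] uses $O(\sqrt u\,d\log^3n)$ tests at threshold $u$; see also Bui et al. [10]. For a constant noiseless threshold, van der Hofstad, Müller and Riddlesden [11] found the sharp number of tests on constant-column designs, in general subject to an analytic condition. Coja-Oghlan et al. [12] attained that number with a polynomial-time decoder that examines every item. For fixed $d$ and unrestricted computation, the optimal constant for general test functions goes back to Malyutov; see [3, Sec. 4.6]. We know of no earlier decoder for arbitrary monotone $f$ that combines an order-optimal number of tests with running time sublinear in $n$.

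### A. Our contributions

- For every monotone $f$ we reduce the decoding time from $O(nT)$ to $O(T)+d\operatorname{polylog}(n/\varepsilon)$, and the time to choose the parameters to $O(\sqrt d)$. The number of tests is never larger in order than in [1] (Theorem 1).
- The faster decoder costs only a constant factor in tests: in the sparse regime a matching lower bound holds for every monotone $f$ (Theorem 2).
- For growing $d=n^{o(1)}$ we approach the optimal leading constant for exact recovery, with decoding time still polylogarithmic in $n$ (Theorem 3).

The main new ingredient is a block of $O(d)$ pools that turns any monotone test function into a membership sketch which can be read by a fast transform (Lemmas 3 and 4).

Several other ingredients are borrowed. The outer code in Theorem 1 is that of Larsen, Nelson, Nguyen and Thorup [13], who build on Gilbert et al. [14]. Hadamard signatures and this outer code have both been used for locally private heavy hitters [15], [16]. Theorem 3 identifies short tags before decoding identities, as bit-mixing coding does [17]. It then uses successive decoding with time sharing [18] and concatenated codes [19].

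Section II fixes the model and Section III describes the first scheme. Section IV states the results, and Section V explains the ideas. Sections VI–VIII and the appendices contain the proofs.

## II. Problem Formulation

An unknown set $\mathcal D\subset[n]$ has known size $d$, with $1\le d<n$. The known test function $f:\{0,\dots,d\}\to[0,1]$ is non-decreasing, satisfies $f(0)<f(d)$, and may depend on $d$. A test containing $x$ defectives is positive with probability $f(x)$. Outcomes are independent given $\mathcal D$ and the pools. All $T$ pools are chosen, possibly at random, before any outcome is seen.

The decoder errs if its output differs from $\mathcal D$. Our upper bounds hold for each fixed $\mathcal D$, over the randomness of the scheme and the outcomes. They therefore also hold for uniformly random $\mathcal D$, which is the setting of [1] and of our lower bound.

We count arithmetic operations in a random-access model. The decoder has access to the hash functions and random tables of the design. Implied constants and the exponents in "polylog" are absolute unless a subscript indicates otherwise. We write $\log=\log_2$, measure information in nats, and let $\operatorname{KL}(u\|v)$ be the divergence between Bernoulli distributions.

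## III. Test Design and Decoding

For $u,v\in[0,1]$, let
$$\operatorname{hel}(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .$$

**Definition 1.** The *grid* consists of $\lfloor d/2\rfloor$, $\lceil d/2\rceil$, and the numbers $k^2$ and $d-k^2$ for integers $k$ with $k^2\le d/2$. A *window* is a pair $a<b$ of consecutive grid points. The *window parameter* is
$$\kappa=\kappa(f)=\max_{(a,b)\text{ a window}}\operatorname{hel}(f(a),f(b))^2\in(0,2].$$

Fix a maximizing window $(a,b)$. Complementing every pool and negating every outcome replaces $f(x)$ by $1-f(d-x)$, and the grid is symmetric. We may therefore assume $b\le\lceil d/2\rceil$. Then either $b=a+1$, or $a=k^2$ and $b\le(k+1)^2$. With $\lambda=a+1$, this gives
$$b-a\le3\sqrt\lambda,\qquad \lambda\le b\le2\lambda. \tag{1}$$

**Readings.** Every pool below is tested $K=\lceil16/\kappa\rceil$ times. Its *reading* is $1$ if the fraction of positive outcomes is at least $(f(a)+f(b))/2$, and $0$ otherwise.

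**Blocks.** Let $B$ be the least power of two with $B\ge2^{32}\lambda$, and set
$$M=\lceil64d/\lambda\rceil,\qquad \mu=\frac d{2M}\le\frac{\lambda}{128},\qquad \gamma=\frac{2^{-11}}{\sqrt\lambda},$$
$$t_0=\max\Big\{0,\frac{a-12\sqrt\lambda-\mu}{d-\mu}\Big\},\qquad t_1=\min\Big\{\frac{15}{16},\frac{b+12\sqrt\lambda-\mu}{d-\mu}\Big\}.$$
Since $t_0\le a/d<1/2$ and $\mu<b$, we have $t_0<t_1$.

A *block* for a labelling $\sigma:[n]\to\Sigma$ is built as follows. Each label $s\in\Sigma$ receives an independent uniform *address* $(c_s,u_s,v_s)\in[M]\times\mathbb F_2^{\log B}\times\mathbb F_2$. Put $\chi_s(r)=(-1)^{\langle u_s,r\rangle+v_s}$. There is one pool for each $(c,r)\in[M]\times\mathbb F_2^{\log B}$, and it is the union of two sets:

1. The *core* contains the items whose label $s$ has $c_s=c$ and $\chi_s(r)=1$.
2. The *filler* contains each item independently with probability $t$. The rate $t$ is drawn uniformly from $[t_0,t_1]$, independently for each pool.

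Let $Y_{c,r}$ be the readings. The block *flags* the label $s$ if
$$S_s:=\frac1B\sum_r\chi_s(r)\,Y_{c_s,r}\ \ge\ \frac\gamma8. \tag{2}$$

The remaining construction uses two published results.

**Fact 1** (Alon [20]). Fix $D\ge3$. For all sufficiently large even $m$, one can construct in polynomial time a $D$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$.

In a graph, let $\operatorname{vol}$ denote the sum of degrees. A vertex set $W$ is a *$\xi$-spectral cluster* if at most $\xi\operatorname{vol}(W)$ edges leave $W$, and every $W'\subseteq W$ is joined to $W\setminus W'$ by at least $(r(1-r)-\xi)\operatorname{vol}(W)$ edges, where $r=\operatorname{vol}(W')/\operatorname{vol}(W)$.

**Fact 2** ([13, Theorem 1]). Given a graph and $\xi\le1/2000000$, one can find in polynomial time disjoint vertex sets such that, for every $\xi$-spectral cluster $W$, one of these sets $U$ satisfies
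$$\operatorname{vol}(W\setminus U)\le3\xi\operatorname{vol}(W),\qquad \operatorname{vol}(U\setminus W)\le2250000\,\xi\operatorname{vol}(W).$$

**Parameters.** Let $\alpha=10^{-8}$. Fix $D$ with $2\sqrt{D-1}+1\le\alpha D$, and $m_0\ge4$ such that Fact 1 applies to all even $m\ge m_0$. Put $\Lambda=\max\{m_0,\lceil\log(4n/\varepsilon)\rceil\}$. Let $Q$ be the least power of two with $Q\ge(9\Lambda/\alpha)^2$. Let $m$ be the least multiple of $4$ with
$$m\ge\max\{m_0,\ 2\Lambda/(\alpha\log Q)\}.$$
Then $m\le Q$, $Q^{m/2}\ge n$ and $m\log Q=O(\Lambda)$.

Let $\Gamma$ be the graph of Fact 1 on $[m]$. Encode the items by a Reed–Solomon code of length $m$ and dimension $m/2$ over $\mathbb F_Q$. This code corrects $m/4$ errors in polynomial time.

**Test design.** Let $G\in[d,2d)$ be a power of two. Choose independently:

- a $\Lambda$-wise independent hash $g:[n]\to[G]$, which assigns *groups*;
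- pairwise independent hashes $\eta_1,\dots,\eta_m:[n]\to\mathbb F_Q$, which assign *names*.

Standard polynomial hashes can be evaluated in $\operatorname{poly}(\Lambda)$ time. For $j\in[m]$ and $0\le i\le D$, define the labelling
$$\sigma_{j,i}(x)=\big(g(x),\eta_j(x),z_{j,i}(x)\big)\in[G]\times\mathbb F_Q^2.$$
Here $z_{j,0}(x)$ is the $j$th code symbol of $x$. For $i\ge1$, $z_{j,i}(x)=\eta_{j'}(x)$, where $j'$ is the $i$th neighbour of $j$ in $\Gamma$. The design consists of $R=\lceil8\ln((D+1)Q^2)\rceil$ independent blocks for each $\sigma_{j,i}$.

**Decoding rule.**

1. Compute the readings, and then all scores (2) by fast Walsh–Hadamard transforms. A label is *listed* for $(j,i)$ if more than half of the $R$ blocks for $\sigma_{j,i}$ flag it.
2. Build a graph for each group $y$. A pair $(j,e)\in[m]\times\mathbb F_Q$ is a vertex if, for every $i$, exactly one label $(y,e,z)$ is listed for $(j,i)$. The vertex thus records one code symbol and one name for each neighbour of $j$. Join $(j,e)$ to $(j',e')$ if $jj'$ is an edge of $\Gamma$ and each vertex records the other's name.
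3. Apply Fact 2 to each graph with $\xi=2\alpha$. For each returned set $U$, form a word of length $m$. Its $j$th symbol is the one recorded by any vertex $(j,e)\in U$ of degree at least $D/2$, or $0$ if there is none. Decode the word. If an item results, call it a *candidate*.
4. Output the candidates $x$ for which $\sigma_{j,0}(x)$ is listed for $(j,0)$ at more than $m/2$ indices $j$.

The decoder never uses the fillers.

## IV. Main Results

### A. Achievability/Upper bound

The sensitivity parameter of [1] is
$$H(f)=\min_{0\le L<U\le d}\left(\frac{U-L}{\min\{U-L,\sqrt{L+1},\sqrt{d-U+1}\}\,(f(U)-f(L))}\right)^2. \tag{3}$$
The next lemma, proved in Appendix A, relates it to $\kappa$.

**Lemma 1.** For all $x,y\in\{0,\dots,d\}$,
$$\operatorname{hel}(f(x),f(y))\le\sqrt\kappa\;r(x,y),\qquad r(x,y):=5+|\sqrt x-\sqrt y|+|\sqrt{d-x}-\sqrt{d-y}|. \tag{4}$$
Consequently $1/\kappa\le49H(f)$ and $1/\kappa\le49d/(f(d)-f(0))^2$.

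**Theorem 1.** For every monotone $f$, all $1\le d<n$ and all $\varepsilon\in(0,1)$, the scheme of Section III has the following properties.

a) Its error probability is at most $\varepsilon$.

b) It uses $T=O(d\log(n/\varepsilon)/\kappa)$ tests, on $O(d\log(n/\varepsilon))$ distinct pools.

c) The parameters that depend on $f$ are computed in $O(\sqrt d)$ time.

d) Its worst-case decoding time is $O(T)+d\operatorname{polylog}(n/\varepsilon)$.

### B. Converse/Lower bound

**Definition 2.** The *capacity* of $f$ is $C=C(f)=\max_{q\in[0,1]}I(Z;Y)$, where $Z\sim\operatorname{Bin}(d,q)$ and $\Pr(Y=1\mid Z)=f(Z)$.

**Theorem 2.** There is an absolute constant $A$ such that $C\le A\kappa$ and the following holds. Suppose a non-adaptive scheme has error probability at most $\varepsilon$ for uniform $\mathcal D$, and put $\Phi=(1-\varepsilon)\ln\binom nd-\ln2$. Then $T\ge\Phi/(A\kappa)$. If $d^2<n$, then also $T\ge(1-d^2/n)\Phi/C$.

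### C. Comparison between upper and lower bounds

**Corollary 1.** Fix $\theta<1$. Let $d\le n^\theta$ and $1/n\le\varepsilon\le1/2$, with $n$ large. For every monotone $f$, the minimum number of non-adaptive tests is $\Theta_\theta(d\log n/\kappa)$. This order is attained with decoding time $O(T)+d\operatorname{polylog}n$.

This follows from Theorems 1 and 2 and the bound $\ln\binom nd\ge d\ln(n/d)$.

For example, a threshold function has $\kappa=\Theta(1)$ at every threshold, with or without constant noise. It is therefore decoded from $O(d\log n)$ tests in time $d\operatorname{polylog}n$. The linear function $f(x)=x/d$ has $\kappa=\Theta(1/d)$. For $d=n^\theta$ its decoding time is $O(d^2\log n)$, linear in the optimal number of tests, whereas [1] gives $O(nd^2\log n)$.

Take $\varepsilon=1/2$ and let $n\to\infty$ with $d$ and $f$ fixed. Theorem 1(b) and the last bound of Theorem 2 then give $\kappa=O(C)$. Hence
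$$\kappa=\Theta(C). \tag{5}$$
The test bound of [1] also has a sharper form with an extra factor $P_{\min}\le1$. Applying Theorem 2 to that scheme in the same limit shows that Theorem 1(b) is no larger in order than this form either.

A slower decoder gives the right coefficient of $\ln n$.

**Theorem 3.** For every $\delta\in(0,1)$ there is a constant $A_\delta$ with the following property. For every monotone $f$ and all $n>d\ge A_\delta\ln(2/\varepsilon)$, there is a non-adaptive scheme with error probability at most $\varepsilon$,
$$T\le\frac dC\Big((1+\delta)\ln n+A_\delta\ln\frac{2d}{\varepsilon}\Big),$$
and decoding time $O_\delta(dT\operatorname{polylog}(n/\varepsilon))$.

Taking $\varepsilon=1/d$ and using Theorem 2 gives the following.

**Corollary 2.** Let $d\to\infty$ and $d=n^{o(1)}$. For any sequence of monotone test functions, vanishing error requires $(1-o(1))\,d\ln n/C$ non-adaptive tests. For every fixed $\delta>0$ it is achieved with $(1+\delta)\,d\ln n/C$ tests and decoding time $O_\delta(dT\operatorname{polylog}n)$.

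**Remark.** The constants in these constructions are far too large for practical use. For $d=n^\theta$ we determine only the order of the number of tests, and [12] has a much better constant for fixed noiseless thresholds. We do not claim optimality for $d=n^{1-o(1)}$.

## V. Intuition and Proof Sketches

**A. Achievability/Theorem 1.** With a threshold at $d/2$, an informative pool contains about half of the items, so no test isolates a defective. In a Bernoulli design, scoring a single item takes time proportional to $T$. Even scoring the $d$ correct items then takes time quadratic in $d$.

Hadamard cores let us compute all scores at once. However, the resulting pools are dependent, and their counts need not be binomial. The filler deals with this. Averaging over its random rate turns the increase of $f$ across one window into a slope of order $1/\sqrt\lambda$ at *every* typical core count. Second moments then suffice to detect a label from $O(\lambda)$ pools.

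**B. Converse/Theorem 2.** The number of defectives in a pool typically ranges over $O(1)$ windows, so one test carries $O(\kappa)$ nats.

**C. Leading constant/Theorem 3.** Theorem 1 cheaply finds short hash tags of the defectives. The defectives then act as known users of a multiple-access channel, and we decode them one after another. Each user knows its position in this order only approximately. Monotonicity ensures that the last few users hold little of the total rate, so this uncertainty costs little.

## VI. Proof of Theorem 1

### A. Proof of Theorem 1(a)

Let $F(x)$ be the probability that a pool with $x$ defectives has reading $1$.

**Lemma 2.** $F$ is non-decreasing, $F(a)\le1/4$ and $F(b)\ge3/4$.

*Proof.* A binomial upper tail increases with the success probability, so $F$ is non-decreasing. Write $u=f(a)$ and $v=f(b)$. Then
$$\kappa=(v-u)^2\big[(\sqrt u+\sqrt v)^{-2}+(\sqrt{1-u}+\sqrt{1-v})^{-2}\big].$$
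Hence $\kappa\,w(1-w)\le(v-u)^2$ for $w\in\{u,v\}$. By Chebyshev's inequality, the mean of $K$ Bernoulli$(w)$ variables differs from $w$ by at least $(v-u)/2$ with probability at most $4/(K\kappa)\le1/4$. ∎

For a core with $N$ defectives, put
$$Z_t=N+\operatorname{Bin}(d-N,t),\qquad \psi_N(t)=\mathbb EF(Z_t),\qquad \Psi(N)=\frac1{t_1-t_0}\int_{t_0}^{t_1}\psi_N(t)\,\mathrm dt.$$
Thus $\Psi(N)$ is the expected reading, and it is non-decreasing in $N$. Call an integer $N\ge0$ *typical* if $|N-\mu|\le\sqrt\lambda/2$.

**Lemma 3.** If $N$ is typical, then $\Psi(N+1)-\Psi(N)\ge\gamma$.

*Proof.* We have $N\le\lambda/128+\lambda/2<\lambda$, so $N\le a<d$. Let $\bar z(t)=\mu+(d-\mu)t$. Then $|\mathbb EZ_t-\bar z(t)|\le\sqrt\lambda/2$ and $\operatorname{Var}Z_t\le\bar z(t)$. We treat the two endpoints.

- If $t_0=0$, then $Z_{t_0}=N\le a$. Otherwise $\bar z(t_0)=a-12\sqrt\lambda$, and Chebyshev's inequality gives $\Pr(Z_{t_0}>a)\le11.5^{-2}<1/8$.
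- If $t_1<15/16$, then $\bar z(t_1)=b+12\sqrt\lambda\le14\lambda$ by (1), so $\Pr(Z_{t_1}<b)\le14/11.5^2<1/8$. If $t_1=15/16$, then $\mathbb E(d-Z_{t_1})\le d/16$, and $Z_{t_1}<b$ implies $d-Z_{t_1}>d/2$. Markov's inequality again gives the bound $1/8$.

By Lemma 2,
$$\psi_N(t_1)-\psi_N(t_0)\ge\tfrac{21}{32}-\tfrac{11}{32}>\tfrac14 .$$

Let $Z'=N+\operatorname{Bin}(d-N-1,t)$ and $\Delta(t)=\mathbb E[F(Z'+1)-F(Z')]\ge0$. Differentiating in $t$ gives the Margulis–Russo identity $\psi_N'(t)=(d-N)\Delta(t)$. Adding a defective to the core changes the count only if the filler misses it, so $\psi_{N+1}(t)-\psi_N(t)=(1-t)\Delta(t)$. Therefore
$$\Psi(N+1)-\Psi(N)=\frac1{t_1-t_0}\int_{t_0}^{t_1}\frac{(1-t)\,\psi_N'(t)}{d-N}\,\mathrm dt\ \ge\ \frac1{64\,d\,(t_1-t_0)}.$$
By (1), $(d-\mu)(t_1-t_0)\le27\sqrt\lambda$. Since $\mu\le d/128$, we get $d(t_1-t_0)\le28\sqrt\lambda$. Finally, $64\cdot28<2^{11}$. ∎

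Let $w_s$ be the number of defectives with label $s$, and call $s$ *occupied* if $w_s\ge1$.

**Lemma 4.** Fix a labelling with $\sum_sw_s^2\le2d$. For each label $s$, with probability at least $3/4$ a block flags $s$ if and only if $s$ is occupied.

*Proof.* Write $\chi=\chi_s$ and $Y_r=Y_{c_s,r}$. Let $N_r$ count the defectives in the core of pool $(c_s,r)$ whose label is not $s$. Given all addresses, the $Y_r$ are independent. The conditional mean $\bar Y_r$ is $\Psi(N_r+w_s)$ if $\chi(r)=1$, and $\Psi(N_r)$ otherwise. Hence $S_s=E_1+E_2+P$, where
$$E_1=\frac1B\sum_r\chi(r)(Y_r-\bar Y_r),\qquad E_2=\frac1B\sum_r\chi(r)\,\frac{\Psi(N_r+w_s)+\Psi(N_r)}2,$$
$$P=\frac1{2B}\sum_r\big(\Psi(N_r+w_s)-\Psi(N_r)\big).$$

Given the addresses, $E_1$ has mean zero and variance at most $1/B$. The pair $(u_s,v_s)$ is independent of the vector $(N_r)_r$, and $\mathbb E\chi(r)\chi(r')=0$ for $r\ne r'$. Thus $\mathbb EE_2^2\le1/B$, and $\mathbb E(E_1+E_2)^2\le2/B$. It follows that
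$$\Pr(|E_1+E_2|\ge\gamma/8)\le\frac{128}{B\gamma^2}\le\frac18. \tag{6}$$
If $w_s=0$, then $P=0$ and (6) proves the claim.

Suppose $w_s\ge1$. The other labels enter the core of $(c_s,r)$ independently, each with probability $p=1/(2M)$. So
$$\mathbb E(N_r-\mu)^2=p(1-p)\sum_{s'\ne s}w_{s'}^2+p^2w_s^2\le2dp\le\lambda/64 .$$
Each $N_r$ is therefore atypical with probability at most $1/16$. By Markov's inequality, at least half of the $N_r$ are typical with probability at least $7/8$. In that event Lemma 3 and monotonicity give $P\ge\gamma/4$. Together with (6), this proves the lemma. ∎

Call $j\in[m]$ *clean for the item $x$* if:

1. no defective $x'\ne x$ agrees with $x$ on both $g$ and $\eta_j$;
2. at most $d$ ordered pairs of distinct defectives agree on both $g$ and $\eta_j$;
3. for every $i$, each label beginning with $(g(x),\eta_j(x))$ is listed for $(j,i)$ exactly when it is occupied under $\sigma_{j,i}$.

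**Lemma 5.** With probability at least $1-\varepsilon$, every item has at least $(1-\alpha)m$ clean indices.

*Proof.* The probability that some group has at least $\Lambda$ defectives is at most
$$G\binom d\Lambda G^{-\Lambda}\le G/\Lambda!\le2n\,2^{-\Lambda}\le\varepsilon/2.$$
Fix $g$ for which this does not happen, and fix an item $x$.

Conditions 1 and 2 depend only on $\eta_j$. Each fails with probability at most $\Lambda/Q$, by a union bound and Markov's inequality respectively.

Now fix all the hashes. If condition 2 holds, Lemma 4 applies to each $\sigma_{j,i}$. By Hoeffding's inequality, a given label is then misclassified with probability at most $e^{-R/8}$. So condition 3 fails with probability at most $(D+1)Qe^{-R/8}\le1/Q$.

The hashes $\eta_j$ are independent, and given the hashes the blocks are independent. Hence any $k$ specified indices are all unclean with probability at most $(3\Lambda/Q)^k$. For $k=\lceil\alpha m\rceil$, the probability that $x$ has at least $k$ unclean indices is at most
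$$\binom mk\Big(\frac{3\Lambda}Q\Big)^k\le\Big(\frac{9\Lambda}{\alpha Q}\Big)^k\le Q^{-k/2}\le2^{-\Lambda}\le\frac\varepsilon{4n}.$$
A union bound over the items completes the proof. ∎

The last step follows [13].

**Lemma 6.** In the event of Lemma 5, the decoder outputs $\mathcal D$.

*Proof.* At an index $j$ that is clean for $x$, the label $\sigma_{j,0}(x)$ is listed if and only if $x\in\mathcal D$. Step 4 therefore keeps exactly the defective candidates. It remains to show that every $x\in\mathcal D$ is a candidate.

Let $\mathcal J$ be the set of clean indices for $x$, and let $W=\{(j,\eta_j(x)):j\in\mathcal J\}$. These pairs are vertices of the graph for group $g(x)$. They record the true names and symbols of $x$, so they induce a copy of $\Gamma[\mathcal J]$.

Each vertex $(j,e)$ has at most one neighbour $(j',e')$ for each neighbour $j'$ of $j$. Also, at most $\alpha Dm$ edges of $\Gamma$ meet $[m]\setminus\mathcal J$. Writing $v=\operatorname{vol}(W)$, we obtain
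$$(1-2\alpha)Dm\le v\le Dm,$$
and at most $\alpha Dm\le2\alpha v$ edges leave $W$.

Split $W$ into $W'$ and $W''$, of volumes $rv$ and $(1-r)v$. By the expander mixing lemma, the number of edges between the parts is at least
$$\frac{D|W'||W''|}m-\alpha D\sqrt{|W'||W''|}\ \ge\ \frac{r(1-r)v^2}{Dm}-\frac{\alpha Dm}2\ \ge\ (r(1-r)-2\alpha)\,v .$$
So $W$ is a $2\alpha$-spectral cluster. Let $U$ be the matching set from Fact 2.

The $j$th symbol of the word formed from $U$ is the $j$th code symbol of $x$, except in the following cases:

- $j\notin\mathcal J$, for at most $\alpha m$ indices;
- the vertex of $W$ at $j$ has degree below $D/2$, for at most $2\alpha m$ indices;
- that vertex has degree at least $D/2$ but is not in $U$, for at most $12\alpha m$ indices;
- $U\setminus W$ has a vertex at $j$ of degree at least $D/2$, for at most $9\cdot10^6\alpha m$ indices.

The total is below $m/4$, so the word decodes to $x$. ∎

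### B. Proof of Theorem 1(b)–(d)

A block has $MB\le2^{40}d$ pools, and there are $m(D+1)R=O(\Lambda)$ blocks. Each pool is tested $K=O(1/\kappa)$ times. This proves (b).

The grid has $O(\sqrt d)$ points. One pass over it finds $a$, $b$, $f(a)$ and $f(b)$, which determine all the parameters that depend on $f$. This proves (c).

Computing the readings takes $O(T)$ time. The transforms take $O(MB\log B)$ time per block. Each score is then a signed table entry, so listing the labels takes $O(GQ^2\Lambda)=O(d\Lambda^5)$ time. Each of the $G<2d$ graphs has at most $mQ=\operatorname{poly}(\Lambda)$ vertices. Clustering, Reed–Solomon decoding and checking candidates therefore take $\operatorname{poly}(\Lambda)$ time per group. These bounds hold for all outcomes, which proves (d). ∎

## VII. Proof of Theorem 2

We use the following estimate, proved in Appendix B.

**Lemma 7.** There is an absolute constant $A$ with the following property. Let $Z$ be $\operatorname{Bin}(d,q)$, or the number of defectives in a fixed pool under uniform $\mathcal D$. Then some $\nu\in(0,1)$ satisfies
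$$\mathbb E|f(Z)-\nu|^3\le\big(A\kappa\,\nu(1-\nu)\big)^{3/2}.$$

For such $Z$ and the corresponding outcome $Y$,
$$I(Z;Y)\le\mathbb E\operatorname{KL}(f(Z)\|\nu)\le\frac{\mathbb E(f(Z)-\nu)^2}{\nu(1-\nu)}\le A\kappa .$$
In particular, $C\le A\kappa$. As in [1], Fano's inequality and the conditional independence of outcomes give
$$\Phi\le\sum_{i=1}^TI(Z_i;Y_i\mid\text{design}),$$
where $Z_i$ is the number of defectives in test $i$. Hence $T\ge\Phi/(A\kappa)$.

Now let $d^2<n$. Consider a pool of size $qn$ with count $Z$, and let $Z'\sim\operatorname{Bin}(d,q)$. Then $Z'$ is the pool's count among $d$ items drawn with replacement. These draws are distinct with probability at least $1-d^2/n$, so $\Pr(Z'=z)\ge(1-d^2/n)\Pr(Z=z)$ for every $z$. With $\bar f=\mathbb Ef(Z')$,
$$I(Z;Y)\le\mathbb E\operatorname{KL}(f(Z)\|\bar f)\le\frac{\mathbb E\operatorname{KL}(f(Z')\|\bar f)}{1-d^2/n}\le\frac C{1-d^2/n}.$$
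This gives the last bound. ∎

## VIII. Proof of Theorem 3

The parameters of this section are separate from those of Section III. It suffices to prove the theorem for $\delta\le1/20$, with $1+20\delta$ in place of $1+\delta$. Put $c=C/d$.

### A. Single-user channels

Let $q\in(0,1)$ attain $C$, and take $\nu$ from Lemma 7 for $\operatorname{Bin}(d,q)$. The decoder will replace each outcome, independently with a small probability $\beta>0$, by a fresh Bernoulli$(\nu)$ bit. This changes the test function to $\tilde f=(1-\beta)f+\beta\nu$.

Let $X_1,\dots,X_d$ be independent Bernoulli$(q)$ variables with sum $Z$. Given these variables, let $\tilde Y$ be Bernoulli$(\tilde f(Z))$. For $0\le k<d$, put
$$V_k=\sum_{i=k+2}^dX_i,\qquad \mathcal L_k=\frac{\Pr(\tilde Y\mid X_1,V_k)}{\Pr(\tilde Y\mid V_k)},\qquad I_k=\mathbb E\ln\mathcal L_k,\qquad J_k=\mathbb E\mathcal L_k-1 .$$
Thus $I_k=I(X_1;\tilde Y\mid V_k)$ is the rate of one user when $k$ other users are unknown. The next lemma is proved in Appendix C.

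**Lemma 8.** There are $\beta\in(0,1)$, an integer $L$ and $W\ge1$, depending only on $\delta$, such that the indices $k_j=\min\{d-1,\lfloor(j+1)d/L\rfloor\}$ satisfy
$$\sum_{j=1}^LI_{k_j}\ge(1-2\delta)Lc,\qquad I_{k_j}\le J_{k_j}\le Wc\quad(1\le j\le L).$$
Moreover, $\mathbb E\mathcal L_k^{-\rho}\le\exp(-\rho I_k+2\rho^2J_k)$ for all $k$ and all $0<\rho\le1/2$.

Put $R_j=I_{k_j}-\delta c$, and call $j$ *active* if $R_j\ge\delta c$. The active $R_j$ sum to at least $(1-4\delta)Lc$.

### B. Test design

Give each item a *tag* by a pairwise independent hash into $[n']$, where $n'$ is the least power of two with $n'\ge4d^2/\varepsilon$. The defective tags are distinct except with probability $\varepsilon/8$.

The first part of the design applies Theorem 1 to the population of tags, with error $\varepsilon/4$. A pool of tags is tested by pooling all items with those tags. By (5), this part uses $O(\ln(2d/\varepsilon)/c)$ tests.

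For the second part, put
$$E=(1+20\delta)\ln n+A'\ln(2d/\varepsilon),\qquad N=\lceil E/(Lc)\rceil,$$
where $A'$ is sufficiently large in terms of $\delta$. Let $Q$ be the least power of two with $Q\ge2WE$. Increasing $A'$ makes both $Q$ and $E/\ln Q$ as large as needed.

The second part has $L$ *rounds* of $N$ tests each, all fixed in advance. Since $LN\le E/c+L$ and $c\le\ln2$, the total number of tests is as claimed.

For active $j$, let
$$N_j=\lceil(1+\delta)\ln Q/R_j\rceil,\qquad m_j=\lfloor N/N_j\rfloor .$$
We have $R_j\le\ln2$ and $\delta E/L\le NR_j\le2WE$. For large $A'$ it follows that
$$(1-3\delta)NR_j\le m_j\ln Q,\qquad m_j\le Q. \tag{7}$$
Take a Reed–Solomon code over $\mathbb F_Q$ of length $m_j$ and dimension $m_j-2\lfloor\delta m_j\rfloor$. It corrects any $\delta m_j$ or fewer errors. Together, these codes carry at least
$$(1-2\delta)(1-3\delta)(1-4\delta)NLc\ge(1-9\delta)E\ge\ln n$$
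nats. We can therefore split the base-$Q$ digits of each item among them, obtaining one codeword for each active $j$.

Each tag receives an independent uniform offset modulo $L$. Its *level* in round $r$ is its offset plus $r$, taken in $\{1,\dots,L\}$. So each tag has each level exactly once.

Suppose a tag has active level $j$ in some round. Divide the first $m_jN_j$ tests of that round into $m_j$ segments. For each segment, the tag receives $Q$ independent Bernoulli$(q)$ words of length $N_j$, indexed by $\mathbb F_Q$. An item with this tag joins the tests of the $i$th segment according to the word indexed by the $i$th symbol of its level-$j$ codeword.

On leftover tests and at inactive levels, all items with a given tag follow one Bernoulli$(q)$ word. All these words are independent.

### C. Decoding and error probability

The first part returns the defective tags. By Hoeffding's inequality, each offset is taken by at most $d/L+d/L^2$ of them, except with probability $Le^{-2d/L^4}$. This is at most $\varepsilon/4$ by the assumption on $d$. Condition on distinct tags and on such offsets.

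In each round, process the levels in the order $L,\dots,1$. At most $(j+1)d/L$ defective tags have level at most $j$. So we can choose, by a fixed rule, $d-1-k_j$ defective tags of higher level. Their participation in this round is already known, and its sum supplies $V_{k_j}$ for each test.

Consider a defective tag at active level $j$. In each segment, score each of its $Q$ words by summing $\ln\mathcal L_{k_j}$ over the segment, with the word in the role of $X_1$. Choose the unique word with score at least $N_jR_j$, or an arbitrary word if there is no unique one. Then decode the Reed–Solomon code and re-encode it, which gives the tag's participation in the round. After all rounds, assemble each defective item from its digits.

To bound the probability of a first wrongly decoded codeword, we may use the true values of $V_{k_j}$. The tests in a segment are then independent samples of $(X_1,V_{k_j},\tilde Y)$.

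Apply Lemma 8 with $\rho=\delta/(4W)$. The true word scores below $N_jR_j$ with probability at most
$$\exp\big(N_jc\,(-\rho\delta+2\rho^2W)\big)=\exp\Big(-\frac{N_jc\,\delta^2}{8W}\Big)\le Q^{-\omega},\qquad \omega=\frac{\delta^2}{8W^2},$$
where we used $N_jc\ge(\ln Q)/W$.

A false word is independent of the observations, so its product of likelihood ratios has mean $1$. By Markov's inequality, some false word reaches the threshold with probability at most $Qe^{-N_jR_j}\le Q^{-\delta}\le Q^{-\omega}$.

The segments are independent. For large $A'$, the probability that more than $\delta m_j$ of them fail is at most
$$2^{m_j}(2Q^{-\omega})^{\delta m_j}\le Q^{-\omega\delta m_j/2}\le\exp\Big(-\frac{\omega\delta^2E}{4L}\Big)\le\frac\varepsilon{4dL},$$
by (7). A union bound over tags and rounds contributes $\varepsilon/4$. The four failure probabilities sum to less than $\varepsilon$.

Scoring takes $O(dQT)$ time, where $Q=O_\delta(\log(n/\varepsilon))$. Given the design parameters $q$ and $\nu$, the likelihood tables take $O(Ld^2)=O_\delta(dT)$ time. The remaining steps take $O_\delta(T+d\operatorname{polylog}(n/\varepsilon))$ time. ∎

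## Appendix A. Proof of Lemma 1

The quantity $\operatorname{hel}(u,v)$ is the length of the chord between $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$ on a quarter circle. So it is a metric, and it increases when the interval between $u$ and $v$ is enlarged. Writing $u=\sin^2\phi$ and $v=\sin^2\phi'$ also gives $|u-v|\le|\sin(\phi-\phi')|\le\operatorname{hel}(u,v)$.

Let $x<y$. The number of grid points strictly between $x$ and $y$ is at most
$$(\sqrt y-\sqrt x+1)+(\sqrt{d-x}-\sqrt{d-y}+1)+2=r(x,y)-1.$$
These points cut $[x,y]$ into at most $r(x,y)$ pieces, each contained in a window. Monotonicity and the triangle inequality give (4).

For $L<U$, we have
$$\sqrt U-\sqrt L\le\frac{U-L}{\sqrt{L+1}},\qquad \sqrt{d-L}-\sqrt{d-U}\le\frac{U-L}{\sqrt{d-U+1}}.$$
Hence
$$f(U)-f(L)\le\sqrt\kappa\,r(L,U)\le\frac{7\sqrt\kappa\,(U-L)}{\min\{U-L,\sqrt{L+1},\sqrt{d-U+1}\}},$$
which gives $1/\kappa\le49H(f)$. The last claim follows from $r(0,d)\le7\sqrt d$. ∎

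## Appendix B. Proof of Lemma 7

If $\kappa\ge1/4$, take $\nu=1/2$. Assume from now on that $\kappa<1/4$, and let $\bar z=\mathbb EZ$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [21, Theorem 4]. In both cases we therefore have Bernstein's bound
$$\Pr(|Z-\bar z|\ge x)\le2\exp\Big(-\frac{x^2}{2\bar z+2x/3}\Big).$$
If $|\sqrt Z-\sqrt{\bar z}|\ge s$, then $|Z-\bar z|\ge s\max\{s,\sqrt{\bar z}\}$. So this event has probability at most $2e^{-s^2/3}$. The same argument applies to $d-Z$.

Let $z_0$ be an integer nearest to $\bar z$, and put $R=r(Z,z_0)$. The two tail bounds show that $\mathbb E(1+R)^6$ is at most an absolute constant.

Let $u=f(z_0)$. Both (4) and the claim are unchanged when $f$ and $\nu$ are replaced by $1-f$ and $1-\nu$, so we may assume $u\le1/2$. Put $\nu=u+\kappa\le3/4$. By (4), $|\sqrt{f(Z)}-\sqrt u|\le R\sqrt\kappa$. Therefore
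$$|f(Z)-\nu|\le2R\sqrt{u\kappa}+R^2\kappa+\kappa\le2(1+R)^2\sqrt{\kappa\,\nu(1-\nu)} .$$
Taking third moments proves the lemma. ∎

## Appendix C. Proof of Lemma 8

**Loss from smoothing.** For $u\in[0,1]$ and $s\in[0,1]$, let $\varphi_u(s)=\operatorname{KL}(\nu+s(u-\nu)\,\|\,\nu)$. This function is non-decreasing, and $\varphi_u'(0)=0$. Concavity of $x(1-x)$ gives, for $s<1$,
$$\varphi_u''(s)\le\frac{(u-\nu)^2}{(1-s)\,\nu(1-\nu)}.$$
Integrating twice,
$$\varphi_u(1)-\varphi_u(1-\beta)\le\beta\ln(e/\beta)\,\frac{(u-\nu)^2}{\nu(1-\nu)} .$$
We have $C=\mathbb E\operatorname{KL}(f(Z)\|\nu)-\operatorname{KL}(\mathbb Ef(Z)\|\nu)$. The same identity with $\tilde f$ gives $I(Z;\tilde Y)$, and its subtracted term is no larger. By Lemma 7 and (5), we can choose $\beta=\beta(\delta)$ so that
$$I(Z;\tilde Y)\ge C-A\kappa\,\beta\ln(e/\beta)\ge(1-\delta)C. \tag{8}$$

**Bound on $J_k$.** Put
$$\pi_k=\Pr(\tilde Y=1\mid V_k),\qquad \phi_k=\Pr(\tilde Y=1\mid X_1=1,V_k)-\Pr(\tilde Y=1\mid X_1=0,V_k).$$
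Monotonicity gives $\phi_k\ge0$, and concavity gives $\pi_k(1-\pi_k)\ge\beta\nu(1-\nu)$. With $\tau=q(1-q)$, direct calculation yields
$$I_k\le J_k=\tau\,\mathbb E\frac{\phi_k^2}{\pi_k(1-\pi_k)}\le\frac{\tau\,\mathbb E\phi_k^2}{\beta\nu(1-\nu)} .$$

By symmetry, $\operatorname{Cov}(\tilde f(Z),Z\mid V_k)=(k+1)\tau\phi_k$. Since $|\tilde f-\nu|\le|f-\nu|$, the Cauchy–Schwarz inequality gives
$$\phi_k^2\le\frac{\mathbb E[(f(Z)-\nu)^2\mid V_k]}{(k+1)\tau}.$$
Let $s^2=A\kappa\,\nu(1-\nu)$. Lemma 7 and Jensen's inequality give
$$\mathbb E\phi_k^3\le s^3\big((k+1)\tau\big)^{-3/2},\qquad \mathbb E\phi_k=\phi_{d-1}\le s\,(d\tau)^{-1/2}.$$
Because $\phi_k\ge0$, we have $\mathbb E\phi_k^2\le(\mathbb E\phi_k\cdot\mathbb E\phi_k^3)^{1/2}$. Combining these bounds,
$$I_k\le J_k\le\frac{A\kappa}{\beta\,d^{1/4}(k+1)^{3/4}} . \tag{9}$$

**Choice of $L$ and $W$.** By independence, $I_k=I(X_1;\tilde Y,X_{k+2},\dots,X_d)$, so $I_k$ is non-increasing in $k$. The chain rule and symmetry give $\sum_kI_k=I(Z;\tilde Y)$.

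Define $I(x)=I_{\min\{d-1,\lfloor x\rfloor\}}$ for $x\ge0$. For $L\ge2$, (8) and (9) give
$$\frac dL\sum_{j=1}^LI_{k_j}\ge\int_{2d/L}^dI(x)\,\mathrm dx\ge(1-\delta)C-\frac{4A\kappa}\beta\Big(\frac2L\Big)^{1/4}.$$
By (5), some $L=L(\delta)$ makes this at least $(1-2\delta)C$. Since $k_j+1\ge d/L$, (9) and (5) also give $J_{k_j}\le Wc$ for some $W=W(\delta)\ge1$.

**Exponential moment.** For $x>0$ and $0<\rho\le1/2$, Taylor's theorem gives
$$x^{1-\rho}\le x-\rho x\ln x+\tfrac12\rho^2\max\{x,\sqrt x\}\ln^2x\le x-\rho x\ln x+2\rho^2(x-1)^2 .$$
The second step applies $y\ln^2y\le(y-1)^2$ with $y=x$ if $x\ge1$, and with $y=\sqrt x$ otherwise.

Put $x=\mathcal L_k$ and take expectations under the law in which $X_1$ is independent of $(V_k,\tilde Y)$. The true law has density $\mathcal L_k$ with respect to this one. Hence
$$\mathbb E\mathcal L_k^{-\rho}\le1-\rho I_k+2\rho^2J_k\le\exp(-\rho I_k+2\rho^2J_k).\qquad∎$$

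## References

[1] X. Cheng, S. Jaggi and Q. Zhou, "Generalized group testing," *IEEE Trans. Inf. Theory*, 2023. arXiv:2102.10256.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[3] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[4] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," arXiv:2006.08420.

[5] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," arXiv:2006.10268.

[6] E. Price, J. Scarlett and N. Tan, "Fast splitting algorithms for sparsity-constrained and noisy group testing," arXiv:2106.00308.

[7] V. Guruswami and H.-P. Wang, "Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding," arXiv:2311.08283.

[8] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

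[9] A. Reisizadeh, P. Abdalla and R. Pedarsani, "Sub-linear time stochastic threshold group testing via sparse-graph codes," *IEEE Information Theory Workshop*, 2018.

[10] T. V. Bui, M. Kuribayashi, M. Cheraghchi and I. Echizen, "Efficiently decodable non-adaptive threshold group testing," arXiv:1712.07509.

[11] R. van der Hofstad, N. Müller and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

[12] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127.

[13] K. G. Larsen, J. Nelson, H. L. Nguyen and M. Thorup, "Heavy hitters via cluster-preserving clustering," *FOCS*, 2016. arXiv:1604.01357.

[14] A. C. Gilbert, Y. Li, E. Porat and M. J. Strauss, "For-all sparse recovery in near-optimal time," *ICALP*, 2014.

[15] R. Bassily, K. Nissim, U. Stemmer and A. Thakurta, "Practical locally private heavy hitters," *NeurIPS*, 2017.

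[16] M. Bun, J. Nelson and U. Stemmer, "Heavy hitters and the structure of local privacy," *PODS*, 2018.

[17] S. Bondorf, B. Chen, J. Scarlett, H. Yu and Y. Zhao, "Sublinear-time non-adaptive group testing with $O(k\log n)$ tests via bit-mixing coding," arXiv:1904.10102.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[19] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[20] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, 2021. arXiv:2003.11673.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
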